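# The complexity of learning symmetric causal independence models

Claude

*Autonomous unpublished manuscript*

**Abstract** Symmetric causal independence models extend the noisy OR by letting any symmetric Boolean function combine the causes. They are usually fitted with the EM algorithm, which needs the function in advance and may fail. In this paper, we study how hard it is to learn their predictions when the causes follow an arbitrary distribution. If the unknown function changes value a bounded number of times and the parameters are bounded away from one, a model with $n$ causes can be learned to error $\varepsilon$ in time $n^{O(\log(1/\varepsilon))}$. The exponent is optimal, up to a constant factor, for statistical query algorithms. The reason is that a noisy threshold model, although monotone, can reproduce a noisy parity exactly. With no assumption on the parameters, we learn noisy threshold models in almost quasi-polynomial time.

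**Keywords** Bayesian networks · Causal independence · Noisy threshold · Statistical queries

## 1 Introduction

Causal independence models describe a node of a Bayesian network with one parameter per parent. The standard example is the noisy OR (Pearl 1988). Meek and Heckerman (1997) and Lucas (2005) considered other Boolean interactions. The most important of these give the *noisy threshold* models, in which the effect occurs when at least $k$ causes succeed.

Jurgelenaite and Heskes (2008) developed an EM algorithm for any given symmetric interaction function. They proved that the likelihoods of the noisy OR and noisy AND have only global maxima, and showed that this fails in general. Their experiments favoured intermediate thresholds in several cases, and they left open how to learn when the function is unknown. Their work thus raises a basic question: can these models be learned efficiently at all?

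Earlier theory does not answer it. The guarantees of Halpern and Sontag (2013) and Arora et al. (2017) concern networks of OR gates. Monotone functions of one linear form can be learned under arbitrary distributions (Kalai 2004; Kakade et al. 2011), but a noisy threshold is in general not a function of one linear form. We know of no earlier subexponential algorithm for noisy threshold models under arbitrary distributions, and of no superpolynomial lower bound for predicting them.

We give upper and lower bounds that match when the parameters are bounded away from one. The algorithm is a known one, multicalibration (Hébert-Johnson et al. 2018). Globus-Harris et al. (2023) characterized when it recovers the true conditional probability, and Kalai (2004) used a related boosting method. Our contribution is to prove that symmetric causal independence models satisfy such a condition for polynomials of logarithmic degree, and that no statistical query algorithm does essentially better.

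Section 2 describes the models and states the results. Section 3 presents the algorithm, which is analysed in Sect. 4. Lower bounds are proved in Sect. 5, and Sect. 6 discusses what remains open. The Appendix treats unrestricted parameters.

## 2 Symmetric causal independence and the learning problem

### 2.1 Semantics of the models

A model has parameters $\theta_1,\dots,\theta_n\in[0,1]$ and Boolean constants $\gamma_0,\dots,\gamma_n$, which define its interaction function. Given the causes $\mathbf c\in\{0,1\}^n$, the binary hidden variables $H_i$ are independent with $\Pr(H_i=1)=\theta_ic_i$. The effect is $E=\gamma_S$, where $S=\sum_iH_i$. A leak is a cause that is always present.

We call $k$ an *alternation* if $\gamma_k\ne\gamma_{k-1}$. The threshold function $\tau_k$ has one alternation, and an exact function has at most two. With $F=\Pr(E=1\mid\mathbf c)$ and $F_k=\Pr(S\ge k\mid\mathbf c)$,

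$$F=\gamma_0+\sum_k(\gamma_k-\gamma_{k-1})F_k.\tag{1}$$

### 2.2 Main results

The learner receives independent samples $(\mathbf c,E)$, where $\mathbf c$ has an arbitrary unknown distribution. With probability at least $2/3$, it must output a circuit computing a function $h$ into $[0,1]$ with *error* $\mathbb E(h-F)^2\le\varepsilon$. This is the setting of Kearns and Schapire (1994). We assume $n\ge2$ and $\varepsilon\le1/2$.

A *statistical query* (SQ) algorithm sees the data only through expectations of $[-1,1]$-valued functions of $(\mathbf c,E)$, each answered within a tolerance $\zeta$ (Kearns 1998). Its *complexity* is the number of queries divided by $\zeta^2$. EM and gradient methods access the data through such averages.

**Theorem 1** *Fix $s\ge1$ and $0<\delta<1$. Models with at most $s$ alternations and all $\theta_i\le1-\delta$ can be learned in time $n^{O(\log(1/\varepsilon))}$. If every alternation is at most $k$, time $n^{O(k+\log(1/\varepsilon))}$ suffices without the bound on the parameters. The implied constants depend only on $s$ and $\delta$.*

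**Theorem 2** *All noisy threshold models can be learned in time $\exp(L^{O(\log L)})$, where $L=\log_2(n/\varepsilon)$.*

In both theorems the interaction function is unknown, and the learner is an SQ algorithm whose complexity obeys the same bound.

**Theorem 3** *Consider noisy threshold models with all $\theta_i\in[\frac14,\frac34]$.*

(a) *For large $n$ and $2^{-\sqrt n}\le\varepsilon\le2^{-32}$, every SQ learner has complexity $n^{\Omega(\log(1/\varepsilon))}$, even if it knows the threshold and the distribution of the causes.*

(b) *Any learner running in time $\mathrm{poly}(n,1/\varepsilon)$ yields an algorithm that learns parities of $N$ uniform bits, with constant noise rate, in time $2^{O(\sqrt N)}$.*

For comparison, the algorithm of Blum et al. (2003) for noisy parities takes time $2^{O(N/\log N)}$. The last theorem shows that hardness is not special to thresholds.

**Theorem 4** *For every integer $r\ge2$ there are $K_r$ and $\varepsilon_r>0$ with the following property. Let $n$ be large, and take any symmetric function with an alternation in $[K_r,n/2]$. Learning the models with this known function to error $\varepsilon_r$ has SQ complexity $\Omega_r(n^r)$.*

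### 2.3 The Poisson binomial distribution

The mean and variance of $S$ are linear in the causes:

$$\mu=\sum_i\theta_ic_i,\qquad v=\sum_i\theta_i(1-\theta_i)c_i.$$

For a given $k$, put $m=\mu-k+\frac12$. The inequalities of Chernoff and Bernstein give

$$|F_k-\mathbf 1\{\mu>k\}|\le e^{-(\sqrt\mu-\sqrt k)^2},\qquad |F_k-\mathbf 1\{m>0\}|\le e^{-m^2/(2v+|m|)}.\tag{2}$$

Let $\varphi$ be the characteristic function of $S-k+\frac12$. Integrating the Dirichlet kernel yields

$$2F_k-1=\frac1\pi\int_0^\pi\frac{\operatorname{Im}\varphi(\omega)}{\sin(\omega/2)}\,d\omega.\tag{3}$$

On this interval $\pi\sin(\omega/2)\ge\omega$ and $|\varphi(\omega)|\le e^{-2v\sin^2(\omega/2)}\le e^{-v\omega^2/5}$. Hence, for $A\ge1$,

$$v\omega_0^2\ge5A\quad\Longrightarrow\quad\frac1\pi\int_{\omega_0}^\pi\frac{|\varphi(\omega)|}{\sin(\omega/2)}\,d\omega\le e^{-A}.\tag{4}$$

## 3 Calibration algorithm

The *norm* $\|g\|$ of a polynomial in $\mathbf c$ is the sum of the absolute values of its coefficients. It is submultiplicative and bounds $|g(\mathbf c)|$.

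The algorithm takes a degree $d$ and a step size $\alpha$, with $1/\alpha$ an integer. It maintains a predictor $h$ with values in $\{0,\alpha,2\alpha,\dots,1\}$, initially zero, and repeats two steps.

**Estimation step:** For every value $t$ and every monomial $\chi$ of degree at most $d$, estimate to within $\alpha^2/2$ the residual

$$r(\chi,t)=\mathbb E\big[(E-t)\,\chi\,\mathbf 1\{h=t\}\big].$$

**Correction step:** Find a monomial whose estimates satisfy $\sum_t|\hat r(\chi,t)|>2\alpha$, and stop if there is none. Replace $h$ by $h+\alpha\chi\operatorname{sign}\hat r(\chi,h)$, clipped to $[0,1]$.

We call a polynomial $g$ an *$\varepsilon$-witness* for $t$ if

$$(F-t)\,g\ge(F-t)^2-\varepsilon\quad\text{for all }\mathbf c.$$

The constants $1$ and $-1$ are witnesses for $t\le\varepsilon/2$ and $t\ge1-\varepsilon/2$, respectively.

**Proposition 1** *Suppose that every $t\in[0,1]$ has an $\varepsilon$-witness of degree at most $d$ and norm at most $W$. Then error $2\varepsilon$ is reached with time and SQ complexity polynomial in $(n+1)^dW/\varepsilon$.*

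*Proof* In a correction, $\sum_tr(\chi,t)\operatorname{sign}\hat r(\chi,t)\ge\alpha$. The error therefore falls by at least $2\alpha^2-\alpha^2$, so there are at most $\alpha^{-2}$ corrections. At the end, $\sum_t|r(\chi,t)|\le3\alpha$ for every $\chi$. With witnesses $g_t$,

$$\mathbb E(F-h)^2\le\varepsilon+\sum_t\mathbb E\big[(F-t)g_t\mathbf 1\{h=t\}\big]\le\varepsilon+3\alpha W(n+1)^d.$$

Take $1/\alpha=\lceil3W(n+1)^d/\varepsilon\rceil$. The predictor is stored as its list of corrections, and fresh samples provide the estimates by Hoeffding's inequality. □

The algorithm never has to find the witnesses. It is enough to prove that they exist.

## 4 Analysis of the algorithm

### 4.1 A single threshold

We first approximate $F_k$ near its threshold, while controlling the approximation elsewhere. Expansions of this kind have been used for a single Poisson binomial distribution by Roos (2000) and Diakonikolas et al. (2016).

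**Lemma 1** *Let $0<\omega_0\le\pi$, and let $d\ge A\ge1$ with $d$ an integer. There is a polynomial $P$ of degree at most $d$ and norm at most $(10n)^d$ with the following properties. Suppose that $\mathbf c$ and a real number $y$ satisfy*

$$\rho:=\omega_0|m|+\omega_0^2v/2\le d(1+|y|)/200.\tag{5}$$

(a) *If $|y|\le16$, and either $\omega_0=\pi$ or $v\omega_0^2\ge5A$, then $|P-F_k|\le e^{-A}$.*

(b) *If $|y|\ge16$, then $|P|\le(|y|/12)^d$.*

*Proof* Put $u_j=e^{-\mathrm i\omega\theta_j}(1-\theta_j+\theta_je^{\mathrm i\omega})-1$. Since $1+u_j$ is the characteristic function of a centred variable, $|u_j|\le\theta_j(1-\theta_j)\omega^2/2$, and $|1+\lambda u_j|\le1$ for $\lambda\in[0,1]$. The function

$$\varphi_\lambda(\omega)=e^{\mathrm i\lambda\omega m}\prod_j(1+\lambda c_ju_j)$$

satisfies $\varphi_0=1$ and $\varphi_1=\varphi$. By the Leibniz rule, its $l$th derivative in $\lambda$ has modulus at most $(\rho\omega/\omega_0)^l$ for $\lambda\in[0,1]$ and $0\le\omega\le\omega_0$.

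Define $2P-1$ by the right side of (3), with upper limit $\omega_0$ and with $\varphi$ replaced by the sum of the first $d$ Taylor coefficients of $\varphi_\lambda$ at $\lambda=0$. The coefficient of $\lambda^l$ is a polynomial in $\mathbf c$ of degree at most $l$ and norm at most $(3n\omega)^l/l!$, and the constant coefficient is real. This gives the bounds on degree and norm.

The replacement changes the truncated integral by at most $\rho^d/d!\le((1+|y|)/64)^d$. Together with (4), this proves (a). Before the replacement, the truncated integral has modulus at most $\rho$, by the bound on the first derivative. For $|y|\ge16$, Bernoulli's inequality gives $(|y|/12)^d\ge1+d|y|/48\ge1+\rho$, and (b) follows. □

### 4.2 General case

Alternations may be close together or very far apart. We group them into clusters and combine one polynomial per cluster.

**Proposition 2** *If there are at most $s$ alternations and all $\theta_i\le1-\delta$, every $t$ has an $\varepsilon$-witness of degree $O(\log(1/\varepsilon))$ and norm $n^{O(\log(1/\varepsilon))}$.*

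*Proof* We may assume that there is an alternation and that $\varepsilon/2<t<1-\varepsilon/2$. Let $K$ be sufficiently large in terms of $s$ and $\delta$.

*Clusters.* Start with $R^2=C\ln(1/\varepsilon)$, where $C$ is large in terms of $s$, and declare the square roots of the alternations to be *centres*. While two centres are closer than $KR$, delete one and multiply $R$ by $K+1$. At the end, $R^2=O(\log(1/\varepsilon))$, the centres $a_j$ are at least $KR$ apart, and each alternation $k$ has $|\sqrt k-a_j|\le R$ for one $j$. We say that $k$ belongs to cluster $j$. Define

$$w_j=R(a_j+R),\qquad y_j=(\mu-a_j^2)/w_j,\qquad\Delta_{jl}=|a_j^2-a_l^2|.$$

For $l\ne j$,

$$\Delta_{jl}\ge Kw_j/2,\qquad\Delta_{jl}/w_j\le4(\Delta_{jl}/w_l)^2.\tag{6}$$

The first inequality follows from $\Delta_{jl}\ge KR(a_j+a_l)$. The second follows from $w_l^2\le2w_j^2+2R^2(a_l-a_j)^2\le4w_j\Delta_{jl}$.

Call $\{|y_j|\le4\}$ the $j$th *window*. Outside it, $|\sqrt\mu-a_j|\ge2R$. By (2), each $F_k$ in cluster $j$ is then within $e^{-R^2}$ of $\mathbf 1\{y_j>0\}$. Let $\sigma(\mu)$ start at $2\gamma_0-1$ and change sign at $a_j^2$ exactly when cluster $j$ has odd size. By (1), $F-t$ has sign $\sigma$ outside all windows.

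*Local polynomials.* Apply Lemma 1 to each $k$ in cluster $j$, with

$$y=y_j,\quad A=R^2,\quad\omega_0=\min\{\pi,\,40\pi R/(a_j\sqrt\delta)\},\quad d=\lceil C_1R^2/\delta\rceil.$$

Since $|m|\le w_j(|y_j|+3)$ and $v\le a_j^2+w_j|y_j|$, condition (5) holds for a large absolute constant $C_1$. If $\omega_0<\pi$ and $|y_j|\le16$, then $a_j>40R$ and $v\ge\delta\mu\ge\delta a_j^2/2$, so $v\omega_0^2\ge5A$.

Substitute these polynomials into (1). Replace the terms $F_k$ of lower clusters by $1$ and those of higher clusters by $0$. By (6), the set $\{|y_j|\le16\}$ meets no other window. The resulting polynomial $P_j$ therefore satisfies

$$|P_j-F|\le se^{-R^2}\ \text{ if }|y_j|\le16,\qquad|P_j-t|\le\tfrac12(|y_j|/8)^d\ \text{ if }|y_j|\ge16.$$

*Combination.* Put

$$Q_j=P_j-t\pm(y_j/8)^{d_j},\qquad U_j=\prod_{l\ne j}\left(\frac{\mu-a_l^2}{a_j^2-a_l^2}\right)^{M_{jl}}.$$

Here $d_j\in\{d,d+1\}$, and $M_{jl}\in\{10^id,10^id+1\}$ if $a_l^2$ is the $i$th nearest to $a_j^2$. Each exponent has the parity of the size of its cluster. We can then choose the sign so that $\pm y_j^{d_j}U_j$ has sign $\sigma$ wherever it is nonzero. With $N=10^s$, we have $\sum_lM_{jl}\le Nd$. There are three cases.

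(i) Suppose $|y_j|\le16$. Every base in $U_j$ is within $32/K$ of $1$, so $e^{-R^2/4}\le U_j\le e^{R^2/4}$. The last term of $Q_j$ has modulus at most $2^{-d}$ inside the window, and has the sign of $F-t$ outside it. Hence

$$(F-t)Q_jU_j\ge e^{-R^2/4}(F-t)^2-(s+1)e^{-3R^2/4}.$$

(ii) Suppose $\mathbf c$ lies in window $l\ne j$, and put $T=\Delta_{jl}/w_l\ge K/2$. By (6), $|y_j|\le8T^2$, so $|Q_j|\le T^{3d}$. In $U_j$, the base of $l$ has modulus at most $4/T\le T^{-1/2}$. The bases of nearer centres are bounded by $T^2$, and those of farther centres by $3$. The choice of exponents gives

$$|Q_jU_j|\le3^{Nd}\,T^{\,3d+2\sum_{l'\text{ nearer}}M_{jl'}-M_{jl}/2}\le(3^N/T)^d\le e^{-R^2}.$$

(iii) Suppose $|y_j|>16$ and $\mathbf c$ lies in no window. Then $Q_jU_j$ has the sign of $F-t$, and $|Q_j|\ge\frac12(|y_j|/8)^d$. Suppose also that $a_j^2$ is the nearest of the $a_l^2$ to $\mu$. Then every base has modulus at least $\max\{\frac12,1-2|y_j|/K\}$. If $|y_j|\ge2^{N+4}$, we use $|U_j|\ge2^{-Nd}$. Otherwise, $|U_j|\ge(1-\frac1{4N})^{Nd}\ge(3/4)^d$. In both cases $|Q_jU_j|\ge1$.

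For every $\mathbf c$, some $j$ falls under (i) or under the last part of (iii). Thus $g=e^{R^2/4}\sum_jQ_jU_j$ satisfies

$$(F-t)g\ge(F-t)^2-s(s+1)e^{-R^2/2}\ge(F-t)^2-\varepsilon.$$

It has degree $O(d)$ and norm $n^{O(d)}$. □

*Proof of Theorem 1* The first claim follows from Propositions 1 and 2. For the second, start the construction with $R^2=k+C\ln(1/\varepsilon)$ and put $\delta=1$ in the formulas. Then $\omega_0=\pi$ for every cluster, so the inequality $v\ge\delta\mu$ is never used. □

## 5 Lower bounds

We use the standard orthogonality argument (Blum et al. 1994; Szörényi 2009).

**Lemma 2** *Suppose that, under one distribution of the causes, $M$ models have functions $F$ with a common mean $a$, a common variance $b>0$ and zero pairwise covariances. Learning them to an error below $b/2$ has SQ complexity at least $2M/3-1$.*

*Proof* Fix the random choices of the learner, and answer its queries as if $F\equiv a$. For a query $\psi$, the true answer differs by $\mathbb E[(F-a)(\psi(\mathbf c,1)-\psi(\mathbf c,0))]$. By Bessel's inequality, the squares of these differences sum to at most $4b\le1$ over the models. Each answer is therefore legal for all but $\zeta^{-2}$ models. The models are at mutual squared distance $2b$, so the output is accurate for at most one. Averaging over the random choices completes the proof. □

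### 5.1 Noisy threshold models

The pairs of success probabilities $(\frac14,\frac34)$ and $(\frac12,\frac12)$ give the same mean but different variances. We let them encode the bits $0$ and $1$, respectively. A suitable set of background trials makes a majority vote depend only on the parity of the encoded bits.

**Proposition 3** *Let $r\ge1$ and $\beta=2^{-14r}$. There are $2r+1$ probabilities in $(\frac14,\frac34)$ with the following property. For any $\mathbf z\in\{0,1\}^r$, add the $r$ pairs encoding $\mathbf z$. The number $S$ of successes in these $4r+1$ independent trials satisfies*

$$\Pr(S\ge2r+1)=\tfrac12+\tfrac\beta2(-1)^{z_1+\dots+z_r}.$$

*Proof* Write a success probability as $(1+b)/2$, and put $\phi=\omega/2$ and $x=\cos\omega$. Each trial contributes the factor $\cos\phi+\mathrm ib\sin\phi$ to $\varphi$. The two pairs contribute

$$p_0(x)=(5+3x)/8,\qquad p_1(x)=(1+x)/2.$$

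At $x_0=-9/7$, these equal $1/7$ and $-1/7$. Let $e_j$ be the elementary symmetric polynomials of the background values $b_1,\dots,b_{2r+1}$. Then (3) becomes

$$2\Pr(S\ge2r+1)-1=\frac1\pi\int_0^\pi\Big(\sum_{j=0}^r(-1)^je_{2j+1}\sin^{2j}\!\phi\,\cos^{2r-2j}\!\phi\Big)\prod_{l=1}^rp_{z_l}(x)\,d\omega.\tag{7}$$

With the Chebyshev polynomials $T_j$, define $\mathcal K(\omega)=1+2\sum_{j=1}^rT_j(x_0)\cos j\omega$. By orthogonality,

$$\frac1\pi\int_0^\pi\mathcal K(\omega)\,p(\cos\omega)\,d\omega=p(x_0)\qquad\text{whenever }\deg p\le r.$$

It therefore suffices to make the bracket in (7) equal to $7^r\beta\mathcal K$.

We have $|T_j(x_0)|\le3^j$ and $\cos j\omega=\operatorname{Re}(\cos\phi+\mathrm i\sin\phi)^{2j}\,(\cos^2\phi+\sin^2\phi)^{r-j}$. Expanding gives $\mathcal K=\sum_j\kappa_j\sin^{2j}\phi\cos^{2r-2j}\phi$ with $\sum_j|\kappa_j|\le3\cdot12^r$. Consider the monic polynomial

$$\tfrac12\,16^{-r}\,T_{2r+1}(2b)-7^r\beta\sum_{j=0}^r(-1)^j\kappa_jb^{2r-2j}.$$

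Its first term alternates between $\pm\frac1216^{-r}$ at $2r+2$ points of $[-\frac12,\frac12]$. Its second term is smaller in modulus there, since $6\cdot1344^r<2^{14r}$. It therefore has $2r+1$ roots in $(-\frac12,\frac12)$, which we take as the $b_i$. Because $T_{2r+1}$ is odd, Vieta's formulas give $(-1)^je_{2j+1}=7^r\beta\kappa_j$, as required. □

*Proof of Theorem 3* We use an indicator encoding of blocks, as in Daniely and Vardi (2021). Split a secret $\boldsymbol\sigma\in\mathbb F_2^{rq}$ and a uniform vector $\mathbf x\in\mathbb F_2^{rq}$ into $r$ blocks of length $q$. The $2r+1$ background causes are always present. For every block $j$ and every $a\in\mathbb F_2^q$, add a pair of causes whose parameters encode $\langle\sigma_j,a\rangle$. This pair is present exactly when $x_j=a$. Any remaining causes are absent. With the function $\tau_{2r+1}$, Proposition 3 gives

$$F=\tfrac12+\tfrac\beta2(-1)^{\langle\boldsymbol\sigma,\mathbf x\rangle}.\tag{8}$$

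(a) Take $r=\lfloor\frac1{32}\log_2(1/\varepsilon)\rfloor$ and $q=\lfloor\log_2(n/(4r))\rfloor$. At most $n$ causes are used. There are $2^{rq}\ge n^{r/2}$ uncorrelated functions (8), each of variance $\beta^2/4\ge4\varepsilon$. Lemma 2 applies.

(b) Take $r=q=\lceil\sqrt N\rceil$, padding the examples with random bits. Randomly flipping the labels turns noisy parity examples into samples from (8). Run the learner with $\varepsilon=\beta^2/16$, so that $n/\varepsilon=2^{O(\sqrt N)}$. The Fourier coefficient of $2h-1$ at $\boldsymbol\sigma$ is then at least $\beta/2$. A list containing all such frequencies can be found with $\mathrm{poly}(N,1/\beta)$ operations and evaluations of $h$ (Goldreich and Levin 1989). Fresh examples identify $\boldsymbol\sigma$ in the list. □

### 5.2 General case

*Proof of Theorem 4* A *gadget* for a sequence $\gamma\in\{0,1\}^{\mathbb Z}$ consists of a prime $p$, an integer $o$, a nonconstant function $\psi$ on $\mathbb F_p$, and independent finite sums of Bernoulli trials $S_{j,z}$, such that

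$$\mathbb E\,\gamma_{o+S_{1,z_1}+\dots+S_{r,z_r}}=\psi(z_1+\dots+z_r)\qquad\text{for all }\mathbf z\in\mathbb F_p^r.$$

We first show that every nonconstant sequence has a gadget.

If $\gamma$ has least period $P$, let $p$ be a prime factor of $P$. For some $o$, the function $\psi(z)=\gamma_{o+zP/p}$ is nonconstant, and we take $S_{j,z}=zP/p$.

If $\gamma$ is not periodic, define a linear functional on Laurent polynomials by $\Lambda(x^l)=\gamma_l$. A two-sided binary sequence satisfying a nontrivial linear recurrence is periodic. Hence no nonzero polynomial $f$ has $\Lambda(x^b(x-1)f)=0$ for all integers $b$. Put $D_j=4^j$ for $j<r$. For some $B$, the functionals $f\mapsto\Lambda(x^b(x-1)f)$ with $-B\le b<B$ therefore span the dual of the polynomials of degree at most $\sum_{j<r}D_j$. Put $D_r=2B$.

Let $g_j$ be the generating function of $D_j$ trials with distinct probabilities in $(0,1)$. We choose polynomials $u_j$ of degree at most $D_j$, writing

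$$\Pi_A=x^{-B}\prod_{j\in A}u_j\prod_{j\notin A}g_j\qquad(A\subseteq\{1,\dots,r\}).$$

For $j=1,\dots,r-1$ in turn, choose $u_j\ne0$ divisible by $(x-1)^{1+D_1+\dots+D_{j-1}}$, with $\Lambda(\Pi_A)=0$ whenever $\max A=j$. This imposes at most $D_j$ homogeneous conditions on $D_j+1$ coefficients, so it is possible.

The $2^{r-1}$ possible products of the first $r-1$ factors vanish to distinct orders at $1$, and so are linearly independent. By the choice of $B$, there is a $u_r$ divisible by $x-1$ such that $\Lambda(\Pi_A)=1$ for the full set and $\Lambda(\Pi_A)=0$ for all other sets containing $r$.

For small $\eta>0$, the polynomial $g_j+(-1)^z\eta u_j$ has only negative real roots and value $1$ at $1$. It is thus the generating function of a sum $S_{j,z}$. Expanding the product gives a gadget with $p=2$, $o=-B$ and $\psi(z)=\Lambda(\Pi_\emptyset)+\eta^r(-1)^z$.

A gadget depends on finitely many entries of $\gamma$, and the set $\{\gamma_{-1}\ne\gamma_0\}$ is compact in the product topology. Hence finitely many gadgets serve all sequences in this set. Let $K_r$ bound their primes, offsets and numbers of trials. Let $\varepsilon_r$ be a quarter of the least variance of their functions $\psi$.

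Given an alternation $k\in[K_r,n/2]$, take a gadget for $l\mapsto\gamma_{k+l}$, extended by zeros. Use $k+o$ causes that are always present and have parameter $1$. Repeat the block encoding over $\mathbb F_p^{rq}$, with $q$ as large as the remaining causes allow, so that $p^q=\Omega_r(n)$. Then $F=\psi(\langle\boldsymbol\sigma,\mathbf x\rangle)$. Nonzero, pairwise nonproportional secrets give $\Omega_r(n^r)$ pairwise independent functions, and Lemma 2 applies. □

### 5.3 Returning parameters

The algorithm of Sect. 3 returns a predictor and no parameter vector. The next observation, in the spirit of Pitt and Valiant (1988), shows that this is necessary.

**Proposition 4** *There is a constant $\varepsilon>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner for $\tau_2$ models with $\theta_i\in\{0,\frac12\}$ returns a $\tau_2$ model of error at most $\varepsilon$.*

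*Proof* Given triples of Boolean variables, we seek an assignment with exactly one true variable in each triple. By the PCP theorem (Arora et al. 1998) and the local reduction of Schaefer (1978), there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable instances from those where every assignment fails on more than an $\eta$ fraction.

Take one cause per variable and one extra cause. Present a random triple, together with the extra cause with probability $\frac12$. Let the effect have probability $\frac14$ with the extra cause and $0$ without it. For a satisfiable instance this is a $\tau_2$ model, with parameter $\frac12$ for the true variables and the extra cause, and $0$ elsewhere.

For all but a $2\cdot10^6\varepsilon$ fraction of the triples, the returned model has both probabilities correct within $10^{-3}$. In such a triple the parameters sum to at least $0.249$, and no two are at least $0.08$. Rounding at $0.08$ therefore satisfies the triple. Take $\varepsilon=10^{-7}\eta$. □

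## 6 Discussion

For a bounded number of alternations and parameters bounded away from one, symmetric causal independence models can be learned to any fixed accuracy in polynomial time, without knowing the interaction function. Proposition 4 shows that no method that fits the parameters, EM included, can offer this guarantee unless $\mathrm{NP}=\mathrm{RP}$. For parameters at most $\frac34$, Theorems 1 and 3 determine the SQ complexity as $n^{\Theta(\log(1/\varepsilon))}$.

The upper bound extends to a network of $n$ such nodes with a known topological order, unknown arcs and any in-degree. Learn each node from its predecessors to error $(\varepsilon/n)^2$. Coupling node by node bounds the total variation distance by $\varepsilon$, and the time is $n^{O(\log(n/\varepsilon))}$.

The constants in our exponents are large, so the results do not yet give a practical replacement for EM. Two questions remain open. The first is whether a fixed threshold, such as $\tau_2$, can be learned in time $\mathrm{poly}(n,1/\varepsilon)$. The second is whether the bound of Theorem 2 can be made quasi-polynomial.

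## Appendix

We prove Theorem 2. With unrestricted parameters, $v$ ranges over many scales even when $\mu$ is near $k$. A polynomial designed for one scale is huge at larger scales, and may have the wrong sign there when $F$ is very close to $t$. We therefore treat larger variances with higher precision.

Let $F=F_k$ and $u=F-t$. Put $\ell=\ln(n/\varepsilon)+C_0$, with $C_0$ a large absolute constant. We may assume $e^{-\ell}\le t\le1-e^{-\ell}$. The *size* of $g$ is $\max\{\deg g,\ln(1+\|g\|)\}$. We say that $g$ *covers* a set $X$ to *precision* $A$ if

$$ug\ge|u|\mathbf 1_X-e^{-A}\quad\text{for all }\mathbf c.$$

A cover of $\{0,1\}^n$ to precision $\ell$ is an $\varepsilon$-witness. We say that $(X,A)$ *reduces to* $(V,B)$ if every cover of $\{v\ge V\}$ to precision $B$ yields a cover of $X$ to precision $A$, with size larger by at most $B$. Throughout, $A\ge2\ell$.

### A.1 Approximation on all scales

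Put $z=\log_2(v+1)$, and let $j$ range over $0,\dots,\lceil\log_2(n+1)\rceil$.

**Lemma 3** *There are polynomials $P_j$ of size $O(A\ell)$ such that, whenever $|z-j|\le2$,*

$$|u|\ge e^{-A}\ \Rightarrow\ (P_j-t)/u\ge\tfrac12,\qquad|u|\le e^{-2A}\ \Rightarrow\ |P_j-t|\le2e^{-2A}.$$

*There is also a polynomial $\Psi_A$ of size $O(A\ell^3)$ with $u\Psi_A\ge1$ whenever $|u|\ge e^{-A}$.*

*Proof* Let $V=2^j$ and $y=m/(2\sqrt{VA}+2A)$. Apply Lemma 1 with $3A$ in place of $A$, with $\omega_0=\min\{\pi,11\sqrt{A/V}\}$, and with a sufficiently large odd $d=O(A)$. If $|z-j|\le2$, then $v\le4V$, which gives (5). If also $\omega_0<\pi$, then $v\ge V/8$ and $v\omega_0^2\ge15A$.

Put $P_j=P+(y/8)^d$. For $|y|\le4$, the added term has modulus at most $2^{-d}$. For $|y|\ge4$, (2) puts $F$ within $e^{-4A}$ of $\mathbf 1\{y>0\}$, and the added term has the sign of $y$. For $|y|\ge16$, it exceeds $|P|$ by at least $1$ in modulus. Hence $P_j$, clipped to $[0,1]$, is within $e^{-2A}$ of $F$. Both implications follow.

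Next put $\nu_j=(v+1)^{2j}2^{-j^2}=2^{z^2-(z-j)^2}$. The largest weight is at least $\nu_0=1$, and is at least $8\nu_j$ whenever $|z-j|>2$. Thus $\Psi_A=4e^{2A}\sum_j\nu_j^M(P_j-t)$ works for a suitable $M=O(A\ell)$. □

**Lemma 4** *Let $G$ have size at most $B$, where $B\ge A$. Suppose that $|G|\ge1$ on $X\cap\{|u|\ge e^{-A}\}$, and that $|G|\le e^{-A}$ on*

$$Y(A,V)=\{|u|\le e^{-10A},\ v<V\}.$$

*Then $(X,A-1)$ reduces to $(V,O(B\ell^3))$.*

*Proof* Put $g_0=G^{2M}\Psi_{10A}$, with $M=O(\ell^3)$ so large that $|g_0|\le e^{-2A}$ on $Y(A,V)$. Where $|u|\ge e^{-10A}$, we have $ug_0\ge G^{2M}$. Consequently,

$$ug_0\ge|u|\mathbf 1_X-e^{-A}-e^{-2A}-\|g_0\|\,|u|\,\mathbf 1\{v\ge V\}.$$

If $g'$ covers $\{v\ge V\}$ to precision $\operatorname{size}(g_0)+2A$, then $g_0+\|g_0\|g'$ is the required cover. □

### A.2 Small variance

**Lemma 5** *For $V\ge1$, the pair $(\{0,1\}^n,\ell)$ reduces to $(V,\sqrt V\ell^7)$.*

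*Proof* Take $A=2\ell$. Under the substitution $v=V\sin^2\phi$, the function $z$ is $O(\sqrt V)$-Lipschitz in $\phi$. By Jackson's theorem, a periodic function with Lipschitz constant $b$ is approximated to any fixed uniform accuracy by a trigonometric polynomial of degree $O(b)$. Hence there is a polynomial $p_j(v)$ of degree $O(\sqrt V)$ that maps $[0,V]$ into $[0,1]$, is at least $\frac23$ where $|z-j|\le1$, and is at most $\frac13$ where $|z-j|\ge2$.

Let $q_j$ be the probability that a majority of $O(\ell^2)$ trials with success probability $p_j$ succeed. We can arrange that $q_j\ge\frac12$ in the first region and $q_j\|P_j-t\|\le e^{-2A}$ in the second. A polynomial of degree $D$ bounded by $1$ on $[0,1]$ has coefficient sum $e^{O(D)}$, so $q_j$ has size $O(\sqrt V\ell^3)$.

By Lemma 3, $G=16e^{2A}\sum_jq_j^2(P_j-t)^2$ satisfies Lemma 4 for $X=\{v<V\}$. Add the resulting cover to the given cover of $\{v\ge V\}$. □

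### A.3 Large variance

**Lemma 6** *There are absolute constants $C$ and $0<\kappa\le\frac12$ with the following property. If $\ell^C\le V\le n$ and $A\le V^{2/3}$, there is a polynomial $G$ of size $O(A\ell)$ such that $|G|\le e^{-A}$ on $Y=Y(A,V^{1+\kappa})$, and $G\ge1$ wherever*

$$v\ge V,\qquad|u|\ge e^{-A},\qquad|F+t-1|\ge e^{-A}/2.\tag{9}$$

*Proof* Let $\Phi$ be the standard normal distribution function. Put $x=m/\sqrt v$ and $x_t=\Phi^{-1}(t)$, so that $x_t^2\le2\ell$.

*Locating $Y$.* We claim that on $Y$,

$$|m|=O(\sqrt{v\ell}+\ell),\qquad|m^2-x_t^2v|=O(\ell^5+\ell^2\sqrt v).\tag{10}$$

The first bound follows from (2), and implies the second when $v\le\ell^4$. For larger $v$ we use Cramér's moderate deviation theorem (Chen et al. 2013, Proposition 4.5). For a sum $W$ of independent centred variables bounded by $1$, with variance $v\ge1$, it gives

$$\Pr(W\ge a\sqrt v)=(1-\Phi(a))\big(1+O((1+a^3)/\sqrt v)\big)\qquad(0\le a\le v^{1/6}).$$

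Apply it to $\pm(S-\mu)$. The log-odds of $\Phi(x)$, $F$ and $t$ then agree within $O(\ell^{3/2}/\sqrt v)$. The log-odds of $\Phi$ has derivative bounded below by a positive constant. Hence $|x-x_t|=O(\ell^{3/2}/\sqrt v)$, which proves (10).

Put $\Lambda=V^{1/30}$, and call $\mathbf c$ *regular* if $v\ge V^{0.9}$ and $|x^2-x_t^2|\le1/\Lambda$. By (10), all points of $Y$ with $v\ge V^{0.9}$ are regular. The polynomial $G_1=\Lambda(m^2-x_t^2v)/V$ has modulus at most $1/e$ on $Y$, and at least $1$ at nonregular points with $v\ge V$.

*Expansion at regular points.* For complex $|w|\le1$, the logarithm of the moment generating function of a centred trial has modulus at most $2\theta_i(1-\theta_i)$. Cauchy's estimates therefore give

$$\mathbb E\,e^{w(S-\mu)}\,\frac{w/2}{\sinh(w/2)}=\exp\Big(\frac{vw^2}2+\sum_{r\ge2}b_rw^r\Big),$$

where $b_2=-1/24$ and each $b_r$ is real and affine in $\mathbf c$, with $|b_r|\le2v+1$ and $\|b_r\|\le n+1$. Write $\sum_rb_r(\mathrm i\omega)^r=R(\omega)+\mathrm iI(\omega)$, where the real series $R$ is even and $I$ is odd. Put $D=10A$ and $\Xi=\sqrt{5D}$, and define

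$$Z(\lambda)=\frac2\pi\int_0^\Xi e^{-\xi^2/2+R}\left(x\,\frac{\sin(\xi\sqrt y)}{\sqrt y}\cos I+\cos(\xi\sqrt y)\sin I\right)\frac{d\xi}\xi.$$

Here $R$ and $I$ are evaluated at $\lambda\xi/\sqrt v$, and $y=x_t^2+\lambda(x^2-x_t^2)$. The integrand is entire in $y$.

At a regular point, (3) and (4) give $|Z(1)-(2F-1)|\le e^{-D}$. Moreover, $\Lambda^3\Xi/\sqrt v\le\frac12$. For $|\lambda|\le\Lambda$, the quantities $R$, $I$ and $\xi\sqrt{|y|}$ are therefore $O(D)$, so $|Z(\lambda)|\le e^{O(D)}$. Let $Z_J$ be the sum of the Taylor coefficients of $Z$ up to order $J$. By Cauchy's estimates, some $J=O(D/\ln V)$ gives

$$Z_J=2F-1+O(e^{-D}).\tag{11}$$

*Clearing denominators.* The formal series $\sqrt v\,Z(v\lambda)$ contains only nonnegative even powers of $\sqrt v$. Its coefficient of $\lambda^j$ is a polynomial of degree $O(j+1)$ in $m,v,b_2,b_3,\dots$. The absolute values of the coefficients of this polynomial sum to at most $e^{O(D)}(2\Xi)^j$. To see this, replace the series by their absolute majorants, set the variables to $1$ and take $\lambda=1/(2\Xi)$. Since $2\Xi\le V$ and $V^J=e^{O(D)}$, it follows that

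$$N=v^{2J+1}\big(Z_J^2-(2t-1)^2\big)$$

is a polynomial in $\mathbf c$ of size $O(D\ell)$, and that $|N|\le e^{O(D)}$ whenever $|m|,v\le V$.

Put $G_2=e^{2A}(v/V)^{J'}N/V^{2J+1}$. A suitable $J'=O(D/\ln V)$ ensures that $|G_2|\le e^{-A}$ on $Y\cap\{v<V^{0.9}\}$. At regular points, (11) gives

$$G_2=e^{2A}(v/V)^{J'+2J+1}\big(4u(F+t-1)+O(e^{-10A})\big).$$

Choose the constant $\kappa$ so small that $V^{\kappa(J'+2J+1)}\le e^A$. Then $|G_2|\le e^{-A}$ on all of $Y$, and $|G_2|\ge1$ at regular points satisfying (9). Take $G=G_1^{2\lceil A\rceil}+G_2^2$. □

Squaring removed $\sqrt v$, at the price of excluding points with $F\approx1-t$. The next lemma recovers them.

**Lemma 7** *If $2\ell^C\le V\le n$ and $A\ell^9\le V^{2/3}$, then $(\{v\ge V\},A)$ reduces to $((V/2)^{1+\kappa},A\ell^{13})$.*

*Proof* For $a\ge2A$, put $g_a=(v/V)^M\Psi_a$, with $M=O(a\ell^3)$ so large that $|g_a|\le e^{-2A}$ where $v<V/2$. With $X_a=\{v\ge V/2,\ |u|<e^{-a}\}$,

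$$ug_a\ge|u|\mathbf 1\{v\ge V\}-2e^{-2A}-\|g_a\|\,|u|\,\mathbf 1_{X_a}.$$

Let $b(a)=\operatorname{size}(g_a)+a+2=O(a\ell^4)$. It suffices to cover $X_a$ to precision $b(a)-1$ and to add $\|g_a\|$ times that cover to $g_a$.

If $|2t-1|\le e^{-b(2A)}/2$, choose $a=2A$. Otherwise choose $a=b(2A)+2$, so that $|2t-1|\ge2e^{-a}$. Put $b=b(a)=O(A\ell^8)$. Since $F+t-1=u+(2t-1)$, in both cases every point of $X_a$ with $|u|\ge e^{-b}$ has $|F+t-1|\ge e^{-b}/2$. Apply Lemma 6 with $V/2$ and $b$, and then Lemma 4. The required precision and the added size are $O(A\ell^{12})$. □

### A.4 Number of scales

*Proof of Theorem 2* For a large constant $C'$, define

$$V_0=\ell^{C'},\quad A_0=\sqrt{V_0}\,\ell^7,\qquad V_{i+1}=(V_i/2)^{1+\kappa},\quad A_{i+1}=A_i\ell^{13}.$$

Then $V_{i+1}\ge V_i^{1+\kappa/2}\ge V_i\ell^{20}$, so $A_i\ell^9\le V_i^{2/3}$ for all $i$. After $O(\log\ell)$ steps, $V_i>n$. The set $\{v\ge V_i\}$ is then empty and is covered by the zero polynomial. Applying Lemma 7 downwards, and finally Lemma 5, gives an $\varepsilon$-witness of size at most $\sum_iA_i=\ell^{O(\log\ell)}$. Proposition 1 completes the proof. □
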